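\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Sum the $m$-Odds to One and Stop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study simple rules for stopping on the $m$th last success in $n$ independent Bernoulli trials with known success probabilities $p_k\in(0,1)$. Derbazi's mean rule sums the $p_k$ backwards until they reach $m$. Under a monotonicity-type condition it loses at most $\delta^2$ against the optimal rule, where $\delta$ is the largest probability summed. We show that summing $p_k/(m-p_k)$ to one loses at most $\delta^3$, with no such condition. For fixed $m$ we find the leading constants in the worst-case losses of both rules as $\delta\to0$. We then consider all rules that see the remaining probabilities only through $d$ sums of continuous functions. For fixed $1\le d<m$, the smallest worst-case loss in this class has exact order $\delta^{\lceil 3(d+1)/2\rceil}$ as $\delta\to0$. In particular, for $m\ge2$ no single sum beats the cubic order. For the Karamata--Stirling profile $p_k=\theta/(\theta+k-1)$ with $m$ and $\theta$ fixed, the known loss $O(n^{-2})$ improves to $O(n^{-3})$ with one sum and to $O(n^{-5})$ with two.
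\end{abstract}

\section{Introduction}

In a last success problem, independent Bernoulli trials with a known \emph{success profile} $(p_1,\dots,p_n)$ are observed in turn, and one tries to stop on a success that has a prescribed position counted from the end. For the very last success, Bruss (2000) showed that one running sum suffices: add the odds $p_k/(1-p_k)$ backwards until they reach one, and accept the first success from that index on. Bruss and Paindaveine (2000) solved the problem of the $m$th last success. Their rule also has a threshold, but it is found by comparing two elementary symmetric polynomials of the odds. Tamaki (2010) and Matsui and Ano (2017) treated ranges of positions, and Derbazi (2024b) explained the threshold structure by total positivity. More recent work concerns unknown odds (Paindaveine, 2026) and multiple selections (Ano, 2026).

The threshold of Bruss and Paindaveine is the point at which $m$ remaining successes become as likely as $m-1$. Locating it is therefore a question about the mode of the Poisson-binomial distribution. Darroch (1964) and Samuels (1965) related this mode to the mean, a theme continued by Gnedin (2024) and Kleiner (2026). Bounds on ratios of consecutive probabilities appear in Pitman (1997) and in D\"umbgen and Wellner (2020).

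The work closest to ours is Derbazi (2024a), who used Samuels' inequalities to return to a single sum. His \emph{mean rule} has threshold $k'$, the last index at which $p_k+\dots+p_n\ge m$. Call the amount by which a rule falls short of the optimal winning probability its \emph{loss}. Assuming that $p_{k'}$ and $p_{k'+1}$ are the largest and second largest of $p_{k'},\dots,p_n$, he bounded the loss of the mean rule by $p_{k'}p_{k'+1}$. This is $O(n^{-2})$ for the Karamata--Stirling profile. We know of no later improvement of this bound.

We propose to sum instead the quantities $p_k/(m-p_k)$, which we call the \emph{$m$-odds}, until they reach one. For $m=1$ this is Bruss' rule. With $\delta=\max_{j\ge k'}p_j$, the results are as follows.
\begin{enumerate}
\item For every $m$ and every profile in $(0,1)^n$, the $m$-odds rule loses at most $\delta^3$. Under Derbazi's assumption it loses at most $p_{k'}p_{k'+1}^2$. It is optimal when the probabilities are equal (Theorem~\ref{thm:main}).
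\item Let $V_m=m^me^{-m}/m!$. For fixed $m\ge2$ and $\delta\to0$, the worst-case losses of the mean rule and of the $m$-odds rule are asymptotic to $\frac{3}{2m}V_m\delta^2$ and $\frac{m-1}{4m^2}V_m\delta^3$, respectively (Theorem~\ref{thm:constants}).
\item For fixed $1\le d<m$ and $\delta\to0$, the best rule based on $d$ sums of continuous functions of the remaining probabilities has worst-case loss of exact order $\delta^{\lceil3(d+1)/2\rceil}$ (Theorem~\ref{thm:dsum}). The exponents are $3,5,6,8,9,\dots$, and the loss vanishes at $d=m$.
\end{enumerate}
In the last two statements the worst case ranges over all horizons $n$. The first result rests on an exact identity in which the error of the $m$-odds criterion is a nonnegative covariance. The lower bound in the third uses the Borsuk--Ulam theorem to find two profiles that $d$ sums cannot distinguish. That device comes from work on sum decompositions of symmetric functions (Wagstaff et al., 2022; see also Syed, Nambiar and Siegel, 2026).

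Section 2 recalls the exact solution and expresses the loss of a general rule. Section 3 proves the covariance identity and the bounds for the two rules. Section 4 contains the sharp constants, the theorem on $d$ sums and the application to the Karamata--Stirling profile. Section 5 compares thresholds numerically.

\section{The Analytical method}

Let $X_1,\dots,X_n$ be independent, with $\Prob(X_k=1)=p_k\in(0,1)$ and $\Prob(X_k=0)=q_k=1-p_k$, and let $r_k=p_k/q_k$. Fix $1\le m\le n$. A stopping rule $\tau$ either stops on a success or never stops, and it wins if $X_\tau+\dots+X_n=m$.

For $1\le k\le n+1$, let $R_j(k)$ be the $j$th elementary symmetric polynomial of $r_k,\dots,r_n$, and put
\[
s_j(k)=\Prob(X_k+\dots+X_n=j)=s_0(k)R_j(k),\qquad
\rho_k=\frac{s_m(k)}{s_{m-1}(k)},\qquad
\mu_k=\sum_{j=k}^np_j .
\]
We set $\rho_k=0$ when fewer than $m$ trials remain. The \emph{rule with threshold $k$} accepts the first success at or after trial $k$, and wins with probability $s_m(k)$. Conditioning on $X_k$ gives
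\begin{equation}\label{eq:step}
s_j(k+1)-s_j(k)=p_k\bigl(s_j(k+1)-s_{j-1}(k+1)\bigr).
\end{equation}
We use Newton's inequality in the weak form $e_j^2\ge e_{j-1}e_{j+1}$, valid for the elementary symmetric polynomials of positive numbers. Together with $R_j(k)=R_j(k+1)+r_kR_{j-1}(k+1)$, it shows that $\rho_k$ is nonincreasing in $k$.

\begin{thm}[Bruss and Paindaveine, 2000]\label{thm:BP}
The rule with threshold $k_m=\max\{k:\rho_k\ge1\}\vee1$ is optimal.
\end{thm}

Here $\max\varnothing=-\infty$. Thus the optimal rule accepts a success at trial $k$ exactly when $\rho_{k+1}<1$. A rule that takes the other decision is said to \emph{err} at $k$. Write $s^*=s_m(k_m)$, and let $\eps(\tau)=s^*-\Prob(\tau\text{ wins})$ be the loss of $\tau$.

\begin{lemma}\label{lem:loss}
For every rule $\tau$, randomised or not,
\[
\eps(\tau)=\sum_{k=1}^n \ell_k\,\Prob(\tau\ge k,\ X_k=1,\ \tau\text{ errs at }k),
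\]
where the numbers $\ell_k$ do not depend on $\tau$ and satisfy
\[
|s_m(k+1)-s_{m-1}(k+1)|\le \ell_k\le(1+\mu_{k+1})\,|\rho_{k+1}-1| .
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:BP}, the best winning probability from trial $k$ onwards is $v_k=s_m(k\vee k_m)$. It satisfies the optimality equation $v_k=q_kv_{k+1}+p_k\max\{s_{m-1}(k+1),v_{k+1}\}$. Put $\ell_k=|s_{m-1}(k+1)-v_{k+1}|$. Let $Z_k=s_{m-1}(\tau+1)$ if $\tau\le k$, and $Z_k=v_{k+1}$ otherwise. Then $Z_0=s^*$ and $\E Z_n=\Prob(\tau\text{ wins})$. By the optimality equation, $\E Z_{k-1}-\E Z_k$ is the $k$th term of the stated sum.

If $k\ge k_m$, then $\ell_k=s_{m-1}(k+1)(1-\rho_{k+1})$. If $k<k_m$, then \eqref{eq:step} gives
\[
\ell_k=s_{m-1}(k+1)(\rho_{k+1}-1)+\sum_{j=k+1}^{k_m-1}p_js_{m-1}(j+1)(\rho_{j+1}-1),
\]
and $1\le\rho_{j+1}\le\rho_{k+1}$ in the sum. Both bounds follow.
\end{proof}

The next fact is the classical link between the mean and the mode.

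\begin{thm}[Darroch, 1964; Samuels, 1965]\label{thm:DS}
If $j\ge0$ is an integer and $\mu_k\ge j$, then $s_j(k)\ge s_{j-1}(k)$.
\end{thm}

Throughout the paper,
\[
k'=\max\{k:\mu_k\ge m\}\vee1,\qquad \delta=\max_{k'\le j\le n}p_j,\qquad \eps'=s^*-s_m(k').
\]
Note that $\mu_{k'+1}<m$, and that $k'\le k_m$ by Theorem~\ref{thm:DS}. The following is the result we improve. It is not used in the proofs.

\begin{thm}[Derbazi, 2024a, Theorem 13]\label{thm:D}
If $p_{k'}\ge p_{k'+1}=\max_{j>k'}p_j$, then $\eps'\le p_{k'}p_{k'+1}$. For the Karamata--Stirling profile, $\eps'=O(n^{-2})$.
\end{thm}

\section{The Probabilistic method}

Define the $m$-odds, their tail sums and an auxiliary weight by
\[
\phi_j=\frac{p_j}{m-p_j}=\frac{r_j}{m+(m-1)r_j},\qquad
\Phi_k=\sum_{j=k}^n\phi_j,\qquad
g_j=1-(m-1)\phi_j=\frac{mq_j}{m-p_j}\in(0,1].
\]
Direct calculation gives
\begin{equation}\label{eq:phi}
r_jg_j=m\phi_j,\qquad \phi_i-\phi_j=\frac{g_ig_j}{m}\,(r_i-r_j).
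\end{equation}

A \emph{block} is a finite family of independent trials. For a fixed block we drop the index $k$ from $s_j,R_j,\rho,\mu,\Phi$. We write $\bar p$ for its largest success probability, $\bar q=1-\bar p$, and $\bar g=\min_jg_j=m\bar q/(m-\bar p)$. For a vector $x$ indexed by the block, $\omega(x)=\max_j x_j-\min_j x_j$ is its range, and $x(A)=\sum_{j\in A}x_j$.

In a block of at least $m$ trials, let $I$ and $J$ be the set of successful trials conditioned to have size $m-1$ and $m$, respectively. Thus $\Prob(I=A)=R_{m-1}^{-1}\prod_{j\in A}r_j$ for $|A|=m-1$. In survey sampling $I$ is called a conditional Poisson sample, and both halves of the next lemma follow from facts known there. The first uses the Sen--Yates--Grundy formula, and the second the comparison with sampling with replacement (Qualit\'e, 2008). We include a short proof.

\begin{lemma}\label{lem:cov}
If $(x_i-x_j)(y_i-y_j)\ge0$ for all $i,j$, then
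\[
0\le\Cov\bigl(x(I),y(I)\bigr)\le\tfrac14(m-1)\,\omega(x)\,\omega(y).
\]
\end{lemma}

\begin{proof}
The case $m=1$ is trivial. For $i\ne j$, let $e_l$ be the elementary symmetric polynomials of the odds other than $r_i,r_j$. The indicators of $i\in I$ and $j\in I$ have covariance
\[
c_{ij}=r_ir_j(e_{m-3}e_{m-1}-e_{m-2}^2)/R_{m-1}^2\le0 .
\]
Since $|I|$ is constant, $\Cov(x(I),y(I))=-\sum_{i<j}c_{ij}(x_i-x_j)(y_i-y_j)\ge0$.

Marcus and Lopes (1957) proved that $R_{m-1}^{1/(m-1)}$ is a concave function of the odds on the positive orthant. Hence $t\mapsto\log\E\prod_{j\in I}(1+tx_j)$ is concave near $0$. Its second derivative at $0$ is $\Var x(I)-\E\sum_{j\in I}x_j^2$, which is therefore nonpositive. Subtracting a constant from $x$ does not change the variance, so we may assume $|x_j|\le\omega(x)/2$. This gives $\Var x(I)\le(m-1)\omega(x)^2/4$. The same holds for $y$, and the Cauchy--Schwarz inequality finishes the proof.
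\end{proof}

The following identity connects the $m$-odds with the optimal criterion. Put
\[
c_m=\frac{m-1}{4m^2}\le\frac1{16}.
\]

\begin{thm}\label{thm:identity}
For a block of at least $m$ trials, let $b=1-\E\phi(I)$ and $\Gamma=\frac1m\Cov(r(I),\phi(I))$. Then
\begin{equation}\label{eq:identity}
\Phi-1=b\,(\rho-1)+\Gamma .
\end{equation}
Moreover, $\bar g\le b\le1$ and $0\le\Gamma\le\bar g\,c_m\,\omega(r)^2$.
\end{thm}

\begin{proof}
Adding an element $i$ to a set multiplies its weight $\prod r_j$ by $r_i$. So, for any function $F$,
\begin{equation}\label{eq:switch}
\E\sum_{i\notin I}r_iF(I,i)=\rho\,\E\sum_{i\in J}F(J\setminus\{i\},i).
\end{equation}
The choice $F=1$ gives $\E\,r(I^c)=m\rho$. The choices $F(A,i)=1-\phi(A)$ and $F(A,i)=g_i$ produce the same sum on the right, namely $m-(m-1)\phi(J)=g(J)$. Using \eqref{eq:phi}, we obtain
\begin{equation}\label{eq:two}
\E\bigl[r(I^c)(1-\phi(I))\bigr]=\rho\,\E g(J)=m\,\E\phi(I^c)=m(\Phi-1+b).
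\end{equation}
Since $r(I)+r(I^c)$ is constant, the left side equals $m\rho b+m\Gamma$. This proves \eqref{eq:identity}.

The bounds on $b$ follow from $0\le\phi(I)\le(m-1)\max_j\phi_j$. By \eqref{eq:phi}, the vectors $r$ and $\phi$ are similarly ordered and $\omega(\phi)\le\bar g\,\omega(r)/m$. Lemma~\ref{lem:cov} now gives the bounds on $\Gamma$.
\end{proof}

\begin{cor}\label{cor:mode}
For every nonempty block:
\begin{itemize}
\item[\rm(i)] $\rho\ge1\implies\Phi\ge1\implies\mu\ge m-\bar p$.
\item[\rm(ii)] If $\Phi\ge1$, then
\[
1-\rho\le\min\Bigl\{c_m\omega(r)^2,\ \frac{\bar p}{4-3\bar p}\Bigr\}\le\frac{\bar p^{\,2}}{2-\bar p}.
\]
\end{itemize}
\end{cor}

\begin{proof}
The first implication follows from \eqref{eq:identity}, and the second from $\Phi\le\mu/(m-\bar p)$.

Now let $\Phi\ge1$. Then $\mu>m-1$, so the block has at least $m$ trials, and $1-\rho\le\Gamma/b\le c_m\omega(r)^2$. For the other bound, let $e_l$ refer to the odds other than $r_i$. Then
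\[
\Prob(i\in J)-\Prob(i\in I)=\frac{r_i(e_{m-1}^2-e_me_{m-2})}{R_mR_{m-1}}\ge0 .
\]
These differences add up to one, and $g_i\le1$, so $\E g(J)\le\E g(I)+1=(m-1)b+1$. On the other hand, \eqref{eq:two} gives $\rho\,\E g(J)\ge mb$. Since $b\ge\bar g$ and $m^2\ge4(m-1)$,
\[
1-\rho\le\frac{1-b}{1+(m-1)b}\le\frac{(m-1)\bar p}{(m-1)\bar p+m^2\bar q}\le\frac{\bar p}{4-3\bar p}.
\]
If $\bar p\ge2/3$, the last fraction is at most $\bar p^{\,2}/(2-\bar p)$, because $(3\bar p-2)(1-\bar p)\ge0$. If $\bar p\le2/3$, then $c_m\omega(r)^2\le\bar p^{\,2}/(16\bar q^{\,2})$ and $16\bar q^{\,2}\ge1+\bar q=2-\bar p$.
\end{proof}

The implication from $\rho\ge1$ to $\mu\ge m-\bar p$ is due to Samuels (1965), and part (i) sharpens it. As a first application, we bound the loss of the mean rule without the hypothesis of Theorem~\ref{thm:D}.

\begin{thm}\label{thm:mean}
For every profile,
\[
\eps'\le\frac{3\delta^2}{2m(1-\delta)}\,s^* .
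\]
If $p_{k'+1}=\max_{j>k'}p_j$, then also $\eps'\le s^*p_{k'}p_{k'+1}/\bigl(m-(m-1)p_{k'+1}\bigr)$.
\end{thm}

\begin{proof}
Let $\beta<1$ be an upper bound for the $p_j$ with $j>k'$, and put $y_k=\mu_{k+1}-m+\beta$. For $k'\le k<k_m$ we have $\rho_{k+1}\ge1$, and hence $0\le y_k<\beta$. For the block starting at $k+1$ we have $\Phi\le\mu/(m-\beta)$ and $b\ge m(1-\beta)/(m-\beta)$. So \eqref{eq:identity} gives $\rho_{k+1}-1\le y_k/(m(1-\beta))$. By \eqref{eq:step},
\[
\eps'=\sum_{k=k'}^{k_m-1}p_ks_m(k+1)\Bigl(1-\frac1{\rho_{k+1}}\Bigr)\le s^*\sum_{k=k'}^{k_m-1}\frac{p_ky_k}{m(1-\beta)+y_k}.
\]
Take $\beta=\delta$. Then $p_{k'}y_{k'}\le\delta^2$. Since $p_k=y_{k-1}-y_k$, the remaining products $p_ky_k$ add up to at most $\int_0^\delta y\,dy=\delta^2/2$. This proves the first bound. For the second, take $\beta=p_{k'+1}$. Then $y_{k'+1}<0$, so the sum has at most the single term $k=k'$.
\end{proof}

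We can now state the main result of this section.

\begin{thm}[Sum the $m$-Odds to One and Stop]\label{thm:main}
Let
\[
k^\circ=\max\Bigl\{k:\ \sum_{j=k}^n\frac{p_j}{m-p_j}\ge1\Bigr\}\vee1,
\]
and let $\eps^\circ$ be the loss of the rule with threshold $k^\circ$. For every $m$ and every profile, $k'\le k_m\le k^\circ$, and the following hold.
\begin{itemize}
\item[\rm(i)] $\eps^\circ\le\delta^3$.
\item[\rm(ii)] Let $\omega$ be the range of the odds $r_j$ with $j>k'$, taken to be $0$ if $k'=n$. Then
\[
\eps^\circ\le\frac{m-1}{4m^2}\,s_{m-1}(k^\circ)\,\delta\,\omega^2\Bigl(1+\frac\omega4\Bigr).
\]
In particular, the rule is optimal if $m=1$ or if these odds are equal.
\item[\rm(iii)] If $p_{k'+1}=\max_{j>k'}p_j$, then $k^\circ\le k'+1$ and $\eps^\circ\le p_{k'}p_{k'+1}^2$.
\end{itemize}
\end{thm}

\begin{proof}
Corollary~\ref{cor:mode}(i) gives $k_m\le k^\circ$. Under the hypothesis of (iii) we have $\mu_{k'+2}<m-p_{k'+1}$, so the same corollary gives $\Phi_{k'+2}<1$ and $k^\circ\le k'+1$. To bound the loss we may assume $k_m<k^\circ$.

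For $k_m\le k<k^\circ$ we have $\Phi_{k+1}\ge1$, and hence $\mu_{k+1}\ge m-\delta>m-1$. Theorem~\ref{thm:DS} and \eqref{eq:step}, both with $j=m-1$, show that $s_{m-1}(k)\le s_{m-1}(k+1)$ for these $k$. Stopping at any such trial therefore wins with conditional probability at most $s_{m-1}(k^\circ)$. Let $w$ be the probability of at least one success among trials $k_m,\dots,k^\circ-1$. Then $s^*\le w\,s_{m-1}(k^\circ)+(1-w)s_m(k^\circ)$, that is,
\begin{equation}\label{eq:window}
\eps^\circ\le w\,s_{m-1}(k^\circ)\,(1-\rho_{k^\circ}).
\end{equation}
Put $t=\mu_{k_m+1}-\mu_{k^\circ}$, so that $w\le1-(1-\delta)(1-t)\le\delta+t$.

For (i), the inequalities $\mu_{k_m+1}<m$ and $\mu_{k^\circ}\ge m-\delta$ give $t<\delta$. Thus $w\le\delta(2-\delta)$, while $1-\rho_{k^\circ}\le\delta^2/(2-\delta)$ by Corollary~\ref{cor:mode}(ii).

For (ii), apply Theorem~\ref{thm:identity} to the block starting at $k_m+1$. It has $\rho<1$, so $\Phi_{k_m+1}-1\le\Gamma$. Since $p_j\le m\phi_j$ and $\Phi_{k^\circ}\ge1$,
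\[
t\le m(\Phi_{k_m+1}-1)\le m\,\bar g\,c_m\,\omega(r)^2\le\tfrac14\bar q\,\omega(r)^2\le\tfrac14\delta\omega .
\]
The last step uses $\bar q\,\omega(r)\le\bar p\le\delta$ and $\omega(r)\le\omega$. Hence $w\le\delta(1+\omega/4)$, while $1-\rho_{k^\circ}\le c_m\omega^2$ by Corollary~\ref{cor:mode}(ii).

For (iii), the only case left is $k_m=k'$ and $k^\circ=k'+1$. Then $w=p_{k'}$, and Corollary~\ref{cor:mode}(ii) gives $1-\rho_{k^\circ}\le p_{k'+1}^2$. In each case \eqref{eq:window} completes the proof.
\end{proof}

\begin{rem}
For $m\ge2$ the constant $1$ in (i) cannot be lowered, and the rule can do badly when $\delta$ is near $1$. Take $n=m+1$, give every trial except the second the probability $p$, and choose $p_2$ so that $\Phi_2=1$. As $p\to1$ we have $p_2\to0$, so $s_m(1)\to1$ and $s_m(k^\circ)=s_m(2)\to0$.
\end{rem}

\section{Asymptotics}

In this section $m$ is fixed. Constants, including those in $O(\cdot)$, depend only on $m$ unless stated otherwise. Le Cam (1960) showed that the number of successes in a block is within total variation distance $\sum p_j^2$ of a Poisson variable with the same mean. So, if all $p_j\le h$ and $\mu=m+O(h)$, then
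\begin{equation}\label{eq:lecam}
s_{m-1}=V_m+O(h),\qquad s_m=V_m+O(h),\qquad\text{where } V_m=\frac{m^me^{-m}}{m!}.
\end{equation}
We first show that the leading constants found in Section 3 are exact.

\begin{thm}\label{thm:constants}
Take suprema over all $n$ and all profiles with $\delta\le h$. As $h\to0$,
\[
\sup\eps'\sim\frac{3}{2m}V_mh^2\quad(m\ge1),\qquad\qquad\sup\eps^\circ\sim\frac{m-1}{4m^2}V_mh^3\quad(m\ge2).
\]
\end{thm}

\begin{proof}
If $\eps'>0$ then $m-h\le\mu_{k_m}<m$, and if $\eps^\circ>0$ then $m-h\le\mu_{k^\circ}<m$. The upper bounds therefore follow from \eqref{eq:lecam}, Theorem~\ref{thm:mean} and Theorem~\ref{thm:main}(ii).

For the mean rule, let $N=\lceil m/h\rceil$ and $p=m/(N+1)\sim h$. Take one trial with probability $h$, then $N-1$ with probability $p/N$, then $N$ with probability $p$. Here $\mu_2=m-p/N$, so $k'=1$. The last $N$ trials have $\Phi=1$. By Theorem~\ref{thm:identity}, adding $i$ of the middle trials to them gives $\rho-1=ip/(Nm)+O(h^2)$. By \eqref{eq:step} and \eqref{eq:lecam},
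\[
\eps'\ge\sum_{k=1}^{N}p_ks_{m-1}(k+1)(\rho_{k+1}-1)\sim V_m\Bigl(\frac{h^2}m+\frac{h^2}{2m}\Bigr).
\]

For the $m$-odds rule, let $p_1=h$ and follow it by two groups of trials. The first has $\lfloor m/(2h)\rfloor$ trials with probability $h$. The second has $\lceil h^{-2}\rceil$ trials with a common probability, of order $h^2$, chosen so that $\Phi_2=1$. Then $k^\circ=2$. The success counts of the groups converge to independent Poisson variables with mean $m/2$. In the block starting at trial 2, the number of elements of $I$ in the first group therefore converges to a binomial variable with parameters $m-1$ and $1/2$. Hence $\Gamma\sim\frac1m\cdot h\cdot\frac hm\cdot\frac{m-1}4=c_mh^2$, and $b\to1$. It follows that
\[
\eps^\circ\ge s_m(1)-s_m(2)=h\,s_{m-1}(2)\,\Gamma/b\sim c_mV_mh^3. \qedhere
\]
\end{proof}

We next ask whether another summand could do better, and how much further sums would help.

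\begin{defn}
A \emph{$d$-sum rule} is a stopping rule, defined for all horizons and profiles, for which there is a continuous map $\psi:(0,1)\to\mathbb R^d$ with the following property. The decision on a success at trial $k$ depends on $p_{k+1},\dots,p_n$ only through $\sum_{j>k}\psi(p_j)$. It may depend arbitrarily on this sum, on $k$, $n$ and $p_1,\dots,p_k$, on the past outcomes, and on independent randomisation.
\end{defn}

The mean rule and the $m$-odds rule are $1$-sum rules. By Newton's identities, the optimal rule is an $m$-sum rule with $\psi=(r,r^2,\dots,r^m)$. For the remaining cases, fix $1\le d<m$ and put
\[
\nu=\lceil(d+1)/2\rceil\le d,\qquad N_d=d+\nu+1=\lceil3(d+1)/2\rceil .
\]

We compute with real power series in $z$ modulo $z^{m+1}$, and $\|f\|$ is the sum of the absolute values of the coefficients. Define the linear functional
\[
\Lambda(f)=[z^m]\,(1-z)e^{mz}f(z).
\]
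Then $\Lambda(z^j)=j\,m^{m-j-1}/(m-j)!$ for $0\le j\le m$. In particular,
\[
\Lambda(1)=0,\qquad\lambda:=\Lambda(z)>0,\qquad\Lambda(z^2)=2\lambda(m-1)/m .
\]
For a block $B$, let
\[
L_B=\sum_{j\in B}\log(1+r_jz)=\sum_{l=1}^m\frac{(-1)^{l-1}}{l}\,z^l\sum_{j\in B}r_j^l .
\]
Since $e^{L_B}=\sum_jR_jz^j$, we have
\begin{equation}\label{eq:Lambda}
R_m-R_{m-1}=\Lambda(e^U),\qquad\text{where }U=L_B-mz .
\end{equation}
For $1\le s\le m$, let $\mathcal L_s$ be the span of $z,\dots,z^s$. Let $\mathcal H_s$ be the space of polynomials of degree at most $s$ on which $\Lambda$ vanishes. Both spaces have dimension $s$.

\begin{lemma}\label{lem:pairing}
Let $1\le s\le m$. If $f\in\mathcal L_s$ and $\Lambda(fg)=0$ for all $g\in\mathcal H_s$, then $f=0$.
\end{lemma}

\begin{proof}
On polynomials of degree at most $s$, the functional $g\mapsto\Lambda(fg)$ vanishes on the kernel of $\Lambda$. It therefore equals $a\Lambda$ for some real $a$. Put $G=(1-z)(f-a)$. Then the coefficients of $z^{m-s},\dots,z^m$ in $e^{mz}G$ vanish. It is enough to show that $f-a=0$, since $f(0)=0$. For $s=m$ this holds because $(1-z)e^{mz}$ is invertible modulo $z^{m+1}$.

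Let $s<m$ and $k=s+1$, so that $2\le k\le m$. The conditions on $G=\sum_{i\le k}G_iz^i$ are those defining a Pad\'e denominator of the exponential, which we compute directly. With $x^{\underline i}$ denoting the falling factorial,
\[
[z^l]\,e^{mz}G=\frac{m^l}{l!}\,Q(l),\qquad Q(x)=\sum_{i=0}^kG_im^{-i}x^{\underline i}.
\]
As $Q$ vanishes at $m-k+1,\dots,m$, it equals $c\,(x-m+k-1)^{\underline k}$ for some $c$. Vandermonde's identity gives $G_i=c\binom ki(-1)^{k-i}m^i(m-i)!/(m-k)!$. Hence
\[
0=G(1)=\frac{c\,T_k}{(m-k)!},\qquad T_j=\int_0^\infty t^me^{-t}\Bigl(\frac mt-1\Bigr)^jdt .
\]
With $y=m/t-1$ we have $(t^me^{-t})'=y\,t^me^{-t}$ and $y'=-(1+y)^2/m$. Integration by parts yields
\[
(m-j+1)\,T_j=(j-1)(T_{j-2}+2T_{j-1}),\qquad 2\le j\le m .
\]
Since $T_0>0$ and $T_1=0$, it follows that $T_k>0$. Thus $c=0$ and $G=0$.
\end{proof}

By Lemma~\ref{lem:pairing}, each series $U$ without constant term determines a unique $\Pi U\in\mathcal L_d$ such that
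\begin{equation}\label{eq:Pi}
\Lambda\bigl((U-\Pi U)\,g\bigr)=0\qquad\text{for all }g\in\mathcal H_d .
\end{equation}
The map $\Pi$ is linear and fixes $\mathcal L_d$. The $d$ coefficients of $\Psi=\Pi L_B$ are sums over the trials of $B$, and these are the sums we shall use. Let $\Psi_1$ be the coefficient of $z$. We say that $B$ \emph{signals a stop} if
\[
\Psi_1<m-\tfrac12,\qquad\text{or}\qquad|\Psi_1-m|\le\tfrac12\ \text{ and }\ \Lambda(e^{\Psi-mz})<0 .
\]
The block is \emph{misjudged} if it signals a stop although $\rho\ge1$, or fails to do so although $\rho<1$.

\begin{lemma}\label{lem:signal}
There is $h_0>0$ such that every misjudged block with all odds at most $h\le h_0$ satisfies
\[
m-O(h)\le\mu<m\qquad\text{and}\qquad|\rho-1|=O(h^{d+\nu}).
\]
\end{lemma}

\begin{proof}
Each of $\Psi_1$, $\sum r_j$ and $m\Phi$ equals $(1+O(h))\mu$. For small $h$, therefore, $\Psi_1>m+\frac12$ implies $\mu\ge m$, and $\Psi_1<m-\frac12$ implies $\Phi<1$. By Theorem~\ref{thm:DS} and Corollary~\ref{cor:mode}(i), the block is not misjudged in either case. So $|\Psi_1-m|\le\frac12$, and the block has at least $m$ trials.

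Write $U=L_B-mz=\sum u_lz^l$, and put $U_0=\Pi U=\Psi-mz$, $Y=U-U_0$ and $\sigma=\sum r_j^2$. Then $|u_1|\le\frac34$, $\sigma=O(h)$, and $u_l=O(h^{l-2}\sigma)$ for $l\ge2$. Since $\Pi$ fixes $\mathcal L_d$,
\[
\|Y\|=O(h^{d-1}\sigma)=O(h^d).
\]
The block is misjudged, so by \eqref{eq:Lambda} zero lies between $\Lambda(e^U)$ and $\Lambda(e^{U_0})$. Hence
\begin{equation}\label{eq:between}
\max\{|\Lambda(e^U)|,\,|\Lambda(e^{U_0})|\}\le|\Lambda(e^U)-\Lambda(e^{U_0})|=O(h^d).
\end{equation}
Also $\Lambda(e^U)=\Lambda(e^{u_1z})+O(h)=u_1(m+u_1)^{m-1}/m!+O(h)$. It follows that $u_1=O(h)$ and $\mu=m+O(h)$.

The coefficient of $z^l$ in $U_0$ is now $O(h^{\lceil l/2\rceil})$ for every $l$. This property is preserved by products, so $e^{U_0}$ has it too. Write
\[
e^{U_0}=g+az+Q,
\]
where $g\in\mathcal H_d$, $a$ is real, and $Q$ collects the terms of degree above $d$. Then $\|Q\|=O(h^\nu)$. By \eqref{eq:between} and $\nu\le d$, also $a\lambda=\Lambda(e^{U_0})-\Lambda(Q)=O(h^\nu)$. Since $\Lambda(Yg)=0$ by \eqref{eq:Pi},
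\[
\Lambda(e^U)-\Lambda(e^{U_0})=\Lambda(Ye^{U_0})+O(\|Y\|^2)=O(h^\nu\|Y\|).
\]
Using the inequality in \eqref{eq:between} once more, we find
\begin{equation}\label{eq:small}
\Lambda(e^U)=O(h^{d+\nu-1}\sigma)=O(h^{d+\nu}).
\end{equation}
As $R_{m-1}=m^{m-1}/(m-1)!+O(h)$, this proves the bound on $\rho-1$.

Finally, suppose that $\mu\ge m$. Then $u_1\ge\sum(r_j-p_j)\ge(1-h)\sigma>0$, so $\|U\|=O(u_1)$ and
\[
\Lambda(e^U)=\lambda\Bigl(u_1-\frac{m-1}m\,\sigma\Bigr)+O(hu_1)\ge\lambda u_1\Bigl(\frac1m-O(h)\Bigr).
\]
But \eqref{eq:small} gives $\Lambda(e^U)=O(hu_1)$, a contradiction for small $h$.
\end{proof}

The next lemma shows that no other choice of $d$ sums is more accurate.

\begin{lemma}\label{lem:collision}
There are $c,h_1>0$ with the following property. For every $h\le h_1$ and every continuous $\psi:(0,1)\to\mathbb R^d$, there are two blocks with the same number of trials, the same value of $\sum\psi(p_j)$, and all odds at most $h$, such that $s_m-s_{m-1}\ge ch^{d+\nu}$ for one and $s_m-s_{m-1}\le-ch^{d+\nu}$ for the other.
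\end{lemma}

\begin{proof}
We may assume that $h=1/K$ for a large integer $K$. No constant below depends on $\psi$. We first find blocks $A$ and $B$ with equal sums, and then attach the same block $Z$ to both.

\emph{Step 1: equal sums.} For $y$ on the unit sphere of $\mathbb R^{d+1}$, let $A_y$ be the block with odds $h(i+y_i/4)/(d+2)$, $1\le i\le d+1$. By the Borsuk--Ulam theorem, a continuous map from this sphere to $\mathbb R^d$ takes equal values at some antipodal pair. Choose $y$ so that $A_y$ and $A_{-y}$ have the same $\psi$-sum, and put $Y_1=L_{A_{-y}}-L_{A_y}$.

For every $y$ on the sphere, the two lists of odds are increasing and different. One of their first $d+1\le m$ power sums therefore differs. By compactness and scaling, $\|Y_1\|\ge a_0h^{d+1}$ for a constant $a_0>0$. Moreover $\|Y_1\|=O(h)$, and the terms of $Y_1$ of degree above $d+1$ have norm $O(h^{d+2})=O(h\|Y_1\|)$.

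Let $M$ be the least positive integer with $M\|Y_1\|\ge a_0h^d/m$, so that $M\le K/m+1$. Let $A$ and $B$ consist of $M$ copies of $A_y$ and $A_{-y}$, respectively. They have equal sizes and equal $\psi$-sums. The odds in $A$ add up to some $\alpha\le1+mh\le\frac32$. The difference $Y=L_B-L_A=MY_1$ satisfies
\begin{equation}\label{eq:Y}
a_0h^d/m\le\|Y\|=O(h),\qquad W:=e^Y-1=Y_0+O(h\|Y\|),
\end{equation}
where $Y_0\in\mathcal L_{d+1}$ is the part of $Y$ of degree at most $d+1$, and $\|Y_0\|\ge\|Y\|/2$.

\emph{Step 2: a derivative that detects $Y$.} Let $u=(u_2,\dots,u_m)$. Since $\Lambda(1)=0$ and $\lambda\ne0$, the implicit function theorem gives an analytic function $a(u)$ near $0$, with $a(0)=0$, such that
\[
F(u)=\exp\bigl(a(u)z+u_2z^2+\dots+u_mz^m\bigr)\qquad\text{satisfies}\qquad\Lambda(F(u))=0 .
\]
Write each $l\in\{0,2,3,\dots,d+1\}$ as $2i+3j$ with $j\in\{0,1\}$, and set $D_l=\partial_{u_2}^{\,i}\partial_{u_3}^{\,j}$. We have $\partial_{u_s}F=(z^s+z\,\partial_{u_s}a)F$. By induction, $D_lF$ is $F$ times a monic polynomial in $z$ of degree $l$. So the $d+1$ polynomials $f_l=D_lF(0)$ have distinct degrees. They also satisfy $\Lambda(f_l)=0$, and hence form a basis of $\mathcal H_{d+1}$.

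By Lemma~\ref{lem:pairing}, $f\mapsto\max_l|\Lambda(f_lf)|$ is a norm on $\mathcal L_{d+1}$. We can thus fix $l=2i+3j$ with $|\Lambda(f_lY_0)|\ge2a_1\|Y\|$, where $a_1>0$ is a constant. Put $H(u)=\Lambda(F(u)W)$. For $u=O(h)$, \eqref{eq:Y} gives $D_lH(u)=\Lambda(f_lY_0)+O(h\|Y\|)$. For small $h$, therefore, $D_lH$ has constant sign in this range and $|D_lH|\ge a_1\|Y\|$.

\emph{Step 3: the attainable coefficients.} For $0<x_1<\dots<x_m<1$, let $Z$ consist of $2K$ trials with odds $hx_v$ for each $v=1,\dots,m$. Then
\[
[z^s]\,L_Z=\frac{2(-1)^{s-1}}{s}\,h^{s-1}\sum_{v=1}^mx_v^s,\qquad1\le s\le m .
\]
The map from $x$ to its first $m$ power sums has nonzero Jacobian, by Vandermonde's determinant, so its image is open. The points $x^0$ with $x_v^0=(1-\alpha/m)v/(m+1)$, for $0\le\alpha\le\frac32$, form a compact subset of its domain. The image therefore contains a cube of fixed size about the power sums of each such point.

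At $x^0$, the series $L_Z+L_A-mz$ has linear coefficient $0$ and higher coefficients $u_s^0=O(h^{s-1})$. Consequently there is a constant $\gamma>0$ such that $L_Z+L_A-mz$ can be made equal to any $\sum_{s\ge1} u_sz^s$ with
\begin{equation}\label{eq:box}
|u_1|\le\gamma,\qquad|u_s-u_s^0|\le\gamma h^{s-1}\quad(2\le s\le m).
\end{equation}

\emph{Step 4: separating the blocks.} Form the mixed finite difference of $H$ at $u^0$ that corresponds to $D_l$, with steps $\gamma h/m$ in $u_2$ and $\gamma h^2$ in $u_3$. It equals $(\gamma h/m)^i(\gamma h^2)^j$ times an average of $D_lH$. Here $i+2j=\lceil l/2\rceil\le\nu$. By Step 2 and \eqref{eq:Y}, one of the points $u$ in this difference satisfies
\[
|H(u)|\ge a_2h^{d+\nu}
\]
for a constant $a_2>0$. This point obeys the conditions on $u_2,\dots,u_m$ in \eqref{eq:box}.

Put $t=-H(u)/(2\lambda)$. Both $t$ and $a(u)$ are $O(h)$, so Step 3 provides a block $Z$ with $\exp(L_Z+L_A-mz)=e^{tz}F(u)$. Note that $F(u)=1+O(h)$ and $W=O(h)$. By \eqref{eq:Lambda}, the values of $R_m-R_{m-1}$ for the joined blocks $(Z,A)$ and $(Z,B)$ are, respectively,
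\begin{align*}
\Lambda\bigl(e^{tz}F(u)\bigr)&=t\,(\lambda+O(h))=-\tfrac12H(u)(1+O(h)),\\
\Lambda\bigl(e^{tz}F(u)(1+W)\bigr)&=H(u)+t\,(\lambda+O(h))=\tfrac12H(u)(1+O(h)).
\end{align*}
In both blocks the odds add up to $m+O(h)$, so $s_0\ge e^{-m-1}$. Multiplying by $s_0$ gives the claim.
\end{proof}

\begin{thm}[The best order with $d$ sums]\label{thm:dsum}
Let $1\le d<m$ and $N_d=\lceil3(d+1)/2\rceil$. There are constants $c,C,h_1>0$, depending only on $m$, such that:
\begin{itemize}
\item[\rm(i)] One $d$-sum rule has loss at most $C\delta^{N_d}$ for every $n$ and every profile.
\item[\rm(ii)] For every $h\le h_1$ and every $d$-sum rule, there are a horizon $n$ and a profile with all $p_j\le h$ on which the loss is at least $ch^{N_d}$.
\end{itemize}
\end{thm}

\begin{proof}
For (i), let $\psi(p)=\Pi\log(1+\min\{r,h_0\}z)\in\mathcal L_d$, where $r=p/(1-p)$. Accept a success at trial $k$ if the block of later trials, with its odds capped at $h_0$, signals a stop. This is a $d$-sum rule. By enlarging $C$, we may assume that $h:=\delta/(1-\delta)\le h_0$.

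If $k<k'$, the capped block contains trials $k',\dots,n$ unchanged, so its mean is at least $m$. It has $\rho\ge1$ by Theorem~\ref{thm:DS}, and it is not misjudged by Lemma~\ref{lem:signal}. The rule therefore continues, as the optimal rule does.

If $k\ge k'$, no odds are capped. By Lemma~\ref{lem:signal}, an error at $k$ implies $m-O(h)\le\mu_{k+1}<m$ and $|\rho_{k+1}-1|=O(h^{d+\nu})$. Since $\mu_{k'}<m+h$, the probabilities $p_k$ of all such trials add up to $O(h)$. Lemma~\ref{lem:loss} bounds the loss by $O(h^{d+\nu+1})$.

For (ii), place a first trial with $p_1=h$ before each of the two blocks of Lemma~\ref{lem:collision}. Given $X_1=1$, the rule stops at trial 1 with the same probability in both profiles, whereas the optimal decisions are opposite. In one of the profiles it therefore errs with conditional probability at least $\frac12$. By Lemma~\ref{lem:loss}, its loss there is at least $\frac h2|s_m(2)-s_{m-1}(2)|$, which is at least a constant times $h^{d+\nu+1}$.
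\end{proof}

We finish with the Karamata--Stirling profile $p_k=\theta/(\theta+k-1)$, where $\theta>0$. Here $p_1=1$, but for large $n$ the optimal rule and all the rules below pass over the first trial, so its probability plays no part. Put
\begin{equation}\label{eq:xn}
\kappa=e^{-m/\theta},\qquad a=\theta-\frac\theta m-\frac12,\qquad x_n=\kappa(n+a)-a+1,\qquad\eta=\frac\theta m(1-\kappa)\in(0,1).
\end{equation}
For $m=\theta=1$ we get $x_n=(n-\frac12)/e+\frac32$, the approximation of Gilbert and Mosteller (1966) for the best choice problem.

\begin{thm}\label{thm:KS}
Fix $m$ and $\theta$, and let $n\to\infty$. Constants may depend on both parameters.
\begin{itemize}
\item[\rm(i)] The rules with thresholds $k^\circ$ and $\lfloor x_n\rfloor$ have loss $O(n^{-3})$. For $1\le d<m$, the rule of Theorem~\ref{thm:dsum}(i) has loss $O(n^{-N_d})$.
\item[\rm(ii)] Suppose that $\kappa$ is irrational, as it is for rational $\theta$. Then $k_m=k^\circ=\lfloor x_n\rfloor$ for a set of $n$ of density one. The mean rule is strictly suboptimal for a set of density $\eta$, and $\limsup n^2\eps'>0$.
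\end{itemize}
\end{thm}

\begin{proof}
We have $\phi_j=(\theta/m)/(j+a-\frac12)$. For $k$ of order $n$, the midpoint rule gives
\[
\Phi_k=\frac\theta m\log\frac{n+a}{k+a-1}+O(n^{-2}),\qquad
\mu_k=\theta\log\frac{n+\theta-1/2}{k+\theta-3/2}+O(n^{-2}).
\]
For such blocks, $b=1+O(n^{-1})$ and $\Gamma=O(n^{-2})$ in Theorem~\ref{thm:identity}. Hence, for $k=x_n+O(1)$,
\begin{align*}
\Phi_k-1&=\frac{\theta(x_n-k)}{m\kappa n}+O(n^{-2}),\qquad\rho_k=\Phi_k+O(n^{-2}),\\
\mu_k-m&=\frac{\theta(x_n-\eta-k)}{\kappa n}+O(n^{-2}).
\end{align*}
In particular $k'=\kappa n+O(1)$ and $\delta=O(n^{-1})$. Theorems~\ref{thm:main} and~\ref{thm:dsum} give the bounds for $k^\circ$ and for $d$ sums.

Since $\Phi_k$ and $\rho_k$ are monotone in $k$, we have $k_m=k^\circ=\lfloor x_n\rfloor$ unless $x_n$ is within $O(n^{-1})$ of an integer $k$. In that case $k_m$ and $\lfloor x_n\rfloor$ lie in $\{k-1,k\}$. By \eqref{eq:step}, the threshold $\lfloor x_n\rfloor$ then loses at most $p_{k-1}|\rho_k-1|=O(n^{-3})$. This proves (i).

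Suppose next that the fractional part $\{x_n\}$ is further than a suitable constant times $n^{-1}$ from $0$, $\eta$ and $1$. If $\{x_n\}>\eta$, then $k'=k_m$. If $\{x_n\}<\eta$, then $k'=k_m-1$, and \eqref{eq:step} and \eqref{eq:lecam} give
\[
\eps'=\frac{\theta^2V_m}{m\kappa^2}\,\frac{\{x_n\}}{n^2}+O(n^{-3}).
\]
For irrational $\kappa$, the sequence $(x_n)$ is equidistributed modulo one by Weyl's theorem. This proves (ii).
\end{proof}

\section{Numerical results}

Table~\ref{tab} treats the second last success under the Karamata--Stirling profile. The optimal thresholds $k_2$ and the mean rule thresholds $k'$ are taken from Derbazi (2024a). The values $x_n$ are evaluated from \eqref{eq:xn}.

\begin{table}[ht]
\centering\small
\begin{tabular}{r rrr rrr}
\toprule
&\multicolumn{3}{c}{$\theta=0.5$\quad($\eta\approx0.245$)}&\multicolumn{3}{c}{$\theta=1$\quad($\eta\approx0.432$)}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
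$n$&$x_n$&$k_2$&$k'$&$x_n$&$k_2$&$k'$\\
\midrule
10&1.43&1&1&2.35&2&\textbf{1}\\
100&3.08&3&\textbf{2}&14.53&14&14\\
1000&19.56&19&19&136.34&136&\textbf{135}\\
10000&184.40&184&184&1354.35&1354&\textbf{1353}\\
100000&1832.81&1832&1832&13534.53&13534&13534\\
\midrule
&\multicolumn{3}{c}{$\theta=1.5$\quad($\eta\approx0.552$)}&\multicolumn{3}{c}{$\theta=2$\quad($\eta\approx0.632$)}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
$n$&$x_n$&$k_2$&$k'$&$x_n$&$k_2$&$k'$\\
\midrule
10&3.45&3&\textbf{2}&4.36&4&\textbf{3}\\
100&27.18&27&\textbf{26}&37.47&37&\textbf{36}\\
1000&264.41&264&\textbf{263}&368.56&368&\textbf{367}\\
10000&2636.79&2636&2636&3679.48&3679&\textbf{3678}\\
100000&26360.53&26360&\textbf{26359}&36788.63&36788&\textbf{36787}\\
\bottomrule
\end{tabular}
\caption{Thresholds for $m=2$. Bold entries differ from the optimal threshold.}
\label{tab}
\end{table}

The closed-form threshold $\lfloor x_n\rfloor$ is optimal in all twenty cases. The mean rule is one trial early in thirteen of them. These are exactly the cases with $\{x_n\}<\eta$, as the proof of Theorem~\ref{thm:KS} predicts for large $n$.

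\end{document}
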